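# Quantile Inverse Optimization: A Short Proof of the Mixed-Integer Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile inverse optimization looks for linear objectives under which a prescribed fraction of the observed decisions lie near optimal solutions. Shahmoradi and Lee showed that these objectives are exactly the normalized conic combinations of constraint vectors selected by a mixed-integer program (MIP). Their proof converts a solution of each model into a solution of the other and checks the constraints in turn. We give a shorter proof that needs neither conversion. Each model asks that a set of constraints define a face close to enough observations, and the theorem holds because this property passes to subsets. For every positive quantile level, the only calculation is a single identity. We also cover quantile level zero, where the earlier construction can fail and the theorem amounts to strong duality.

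**Key words:** inverse optimization, inverse linear programming, mixed-integer reformulation

## 1. Introduction

Inverse linear programming (LP) starts from a known feasible region and a collection of observed decisions, and asks which cost vectors explain those decisions. When some observations are unreliable, requiring a cost vector to explain all of them can distort the answer. The quantile inverse optimization (QIO) model of Shahmoradi and Lee (2022) therefore requires only that a fraction $\theta$ of the observations lie within distance $\tau$ of optimal solutions.

The QIO model contains a bilinear constraint. The main theorem of Shahmoradi and Lee (2022, Theorem 1) recovers all of its feasible cost vectors from an MIP in which neither the cost vector nor the dual variables appear. Their algorithms rest on this equivalence.

In this note, we prove the theorem by identifying the one condition that both models test. We call a set of constraints *admissible* if the face on which they bind is close to at least a fraction $\theta$ of the observations. QIO tests the support of its dual vector for admissibility, and the MIP tests the support of its binary vector. Since dropping an equation can only enlarge a face, subsets of admissible sets are admissible, and the theorem follows.

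### 1.1. Relevant Literature

Describing cost vectors through binding constraints is classical in inverse LP. Ahuja and Orlin (2001) build their inverse model on complementary slackness, and Tavaslıoğlu et al. (2018) study the set of cost vectors that make a given point optimal. For imperfect observations, Chan et al. (2019) and Babier et al. (2021) reduce distance-based inverse models to projections onto facets. Gupta and Zhang (2022) and Ahmadi et al. (2026) recover whole cones of cost vectors from noisy data. The identity we use, which equates the duality gap with a weighted sum of slacks, is standard; see Chan et al. (2025, Section 3.1.1). Encoding binding constraints by binary variables and large constants is also standard (Fortuny-Amat and McCarl 1981).

The closest work is the proof of Shahmoradi and Lee (2022) itself, which is the only earlier proof we know. It uses the same identity. We also take from it the link between the binary vector and the support of the dual vector, and the idea of sending discarded observations to arbitrary points of the face. Admissibility is essentially the sufficient condition in their Lemma 1, and instances of passing to subsets occur in their proofs of Propositions 2 and 7. Our step is to read both models as exact tests of this condition, which makes the two constructions unnecessary. We assume none of their results.

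### 1.2. Contributions and Organization of the Paper

This note does two things.

1. It replaces the two constructions in the earlier proof, and their constraint-by-constraint verification, with one chain of equivalences. Three results that Shahmoradi and Lee prove separately follow immediately.

2. It covers the whole stated range $\theta\in[0,1]$ and all norms $\ell,p\ge1$. The feasible region need only be nonempty and bounded.

Section 2 states the two models, Section 3 proves the theorem and compares the two proofs, and Section 4 concludes. Appendix A discusses the constants in the MIP, and Appendix B proves the two auxiliary statements. We write $\mathbf a'$ for the transpose of $\mathbf a$, $\operatorname{supp}(\mathbf y)$ for $\{i\mid y_i\ne0\}$, and $\operatorname{cone}(\cdot)$ for the set of nonnegative combinations, with $\operatorname{cone}(\emptyset)=\{\mathbf 0\}$. Results of Shahmoradi and Lee are numbered as in the arXiv version of their paper.

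## 2. Preliminaries

### 2.1. Forward Linear Program

The forward problem for a cost vector $\mathbf c\in\mathbb R^n$ is

$$
\mathbf{FO}(\mathbf c):\quad \min\{\mathbf c'\mathbf x\mid \mathbf x\in\mathcal X\},\qquad \mathcal X=\{\mathbf x\in\mathbb R^n\mid \mathbf A\mathbf x\ge\mathbf b\}. \tag{1}
$$

The rows of $\mathbf A$ are ${\mathbf a^i}'$ for $i\in\mathcal I=\{1,\dots,m\}$, and $\mathcal X$ is nonempty and bounded. Shahmoradi and Lee also assume full dimension, no redundant constraints, and $\|\mathbf a^i\|_p=1$. The theorem needs none of these.

Each set $J\subseteq\mathcal I$ determines a possibly empty face and a cone:

$$
\mathcal X_J=\{\mathbf x\in\mathcal X\mid {\mathbf a^i}'\mathbf x=b_i\ \ \forall i\in J\},\qquad \mathcal C_J=\operatorname{cone}(\{\mathbf a^i\}_{i\in J}).
$$

### 2.2. The Quantile Model and Its MIP Reformulation

Fix observations $\hat{\mathbf x}^k\in\mathbb R^n$ for $k\in\mathcal K=\{1,\dots,K\}$, where $K\ge1$. They need not belong to $\mathcal X$. Fix also $\tau\ge0$, $\theta\in[0,1]$, and $\ell,p\in[1,\infty]$. The original models use perturbations $\boldsymbol\epsilon^k$ as variables; we write them in terms of the perturbed points $\mathbf x^k=\hat{\mathbf x}^k-\boldsymbol\epsilon^k$.

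A vector $\mathbf c$ is feasible for $\mathbf{QIO}(\mathcal K,\tau,\theta)$, or *inverse-feasible*, if some $\mathbf y$, $\mathcal S$, and $\{\mathbf x^k\}_{k\in\mathcal K}$ satisfy

$$
\begin{align}
&\mathbf A'\mathbf y=\mathbf c,\quad \mathbf y\ge\mathbf 0,\quad \|\mathbf c\|_p=1, \tag{2a}\\
&\mathbf A\mathbf x^k\ge\mathbf b,\quad \mathbf c'\mathbf x^k=\mathbf b'\mathbf y,\qquad\forall k\in\mathcal S, \tag{2b}\\
&\|\hat{\mathbf x}^k-\mathbf x^k\|_\ell\le\tau,\qquad\forall k\in\mathcal S, \tag{2c}\\
&\mathcal S\subseteq\mathcal K,\quad |\mathcal S|\ge\theta K. \tag{2d}
\end{align}
$$

The MIP has variables $\mathbf v\in\{0,1\}^m$, $\mathbf u\in\{0,1\}^K$, and $\{\mathbf x^k\}_{k\in\mathcal K}$, and constraints

$$
\begin{align}
&b_i\le{\mathbf a^i}'\mathbf x^k\le b_i+M_1(1-v_i),\qquad\forall i\in\mathcal I,\ k\in\mathcal K, \tag{3a}\\
&\|\hat{\mathbf x}^k-\mathbf x^k\|_\ell\le\tau+M_2(1-u_k),\qquad\forall k\in\mathcal K, \tag{3b}\\
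&\textstyle\sum_{k\in\mathcal K}u_k\ge\theta K. \tag{3c}
\end{align}
$$

As in the original model, $M_1$ and $M_2$ are sufficiently large. Specifically, we require

$$
{\mathbf a^i}'\mathbf x-b_i\le M_1\quad\text{and}\quad\|\hat{\mathbf x}^k-\mathbf x\|_\ell\le\tau+M_2,\qquad\forall\mathbf x\in\mathcal X,\ i\in\mathcal I,\ k\in\mathcal K. \tag{4}
$$

Because $\mathcal X$ is bounded, all large enough constants satisfy (4).

## 3. Equivalence of the Models

We first define the condition that the two models share, and then derive the theorem from it.

### 3.1. Solution Structure: Admissible Sets

An observation $\hat{\mathbf x}^k$ is *close* to a face if some point $\mathbf x$ of that face satisfies $\|\hat{\mathbf x}^k-\mathbf x\|_\ell\le\tau$. A set $J\subseteq\mathcal I$ is *admissible* if $\hat{\mathbf x}^k$ is close to $\mathcal X_J$ for at least $\theta K$ indices $k$. Removing indices from $J$ can only enlarge $\mathcal X_J$, so *every subset of an admissible set is admissible*.

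**Example 1.** Consider the instance in Example 4 of Shahmoradi and Lee (2022). The region is $\mathcal X=[0,2.5]^2$, with $\mathbf a^1=(0,-1)'$, $\mathbf a^2=(-1,0)'$, $\mathbf a^3=(0,1)'$, and $\mathbf a^4=(1,0)'$ defining the top, right, bottom, and left edges. The observations are $(2,2.3)$, $(2.2,2.3)$, $(2.2,2)$, $(2,2)$, and $(2.2,0.3)$, with $\ell=\infty$, $\tau=1$, and $\theta=0.8$. Four observations are close to the top right vertex, one to the bottom edge, and none to the left edge. The admissible sets are therefore $\{1,2\}$ and its subsets.

If $\theta>0$, an admissible set has a nonempty face, because some observation is close to it. If $\theta=0$, every set is admissible, even one whose face is empty. For that endpoint alone we need the following classical form of LP duality, which is proved from first principles in Appendix B.

**Lemma 1.** *Every $\mathbf c\in\mathbb R^n$ belongs to $\mathcal C_J$ for some $J\subseteq\mathcal I$ with $\mathcal X_J\ne\emptyset$.*

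### 3.2. The Reformulation Theorem

**Theorem 1 (Shahmoradi and Lee 2022).** *A vector $\mathbf c$ is inverse-feasible if and only if $\|\mathbf c\|_p=1$ and $\mathbf c\in\operatorname{cone}(\{\mathbf a^i\}_{i:v_i=1})$ for some feasible solution $(\mathbf v,\mathbf u,\{\mathbf x^k\}_{k\in\mathcal K})$ of (3) with $\mathbf v\ne\mathbf 0$.*

*Proof of Theorem 1.* Both sides require $\|\mathbf c\|_p=1$, so fix such a $\mathbf c$.

If $\mathbf y$ satisfies (2a) and $\mathbf x\in\mathcal X$, then

$$
\mathbf c'\mathbf x-\mathbf b'\mathbf y=\sum_{i\in\mathcal I}y_i({\mathbf a^i}'\mathbf x-b_i) \tag{5}
$$

is a sum of nonnegative terms. Thus (2b) says exactly that $\mathbf x^k\in\mathcal X_{\operatorname{supp}(\mathbf y)}$ for $k\in\mathcal S$. Hence (2b)–(2d) can be met if and only if $\operatorname{supp}(\mathbf y)$ is admissible.

If $\mathbf v$ is the indicator vector of $J$, then by (4), constraint (3a) says exactly that $\mathbf x^k\in\mathcal X_J$ for all $k$, and (3b) adds a restriction only where $u_k=1$. Hence (3a)–(3c) can be met if and only if $\mathcal X_J\ne\emptyset$ and $J$ is admissible.

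Therefore

$$
\begin{aligned}
\mathbf c\text{ is inverse-feasible}
&\iff \mathbf c=\mathbf A'\mathbf y\text{ for some }\mathbf y\ge\mathbf 0\text{ with admissible support}\\
&\iff \mathbf c\in\mathcal C_J\text{ for some admissible }J\\
&\iff \mathbf c\in\mathcal C_{\operatorname{supp}(\mathbf v)}\text{ for some feasible solution of (3).}
\end{aligned} \tag{6}
$$

The second equivalence holds because subsets of admissible sets are admissible. In the third, the condition $\mathcal X_J\ne\emptyset$ is automatic when $\theta>0$; when $\theta=0$, take $J$ from Lemma 1. Finally, $\mathbf c\ne\mathbf 0$ forces $\mathbf v\ne\mathbf 0$. ∎

In Example 1, the middle line of (6) shows that the inverse-feasible vectors are the normalized vectors of $\mathcal C_{\{1,2\}}$, the nonpositive quadrant. The same line gives Lemma 1, Proposition 2, and Proposition 7 of Shahmoradi and Lee (2022), in that order, as follows.

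**Corollary 1.**

*(i) If $J$ is admissible, every $\mathbf c\in\mathcal C_J$ with $\|\mathbf c\|_p=1$ is inverse-feasible.*

*(ii) If $\|\mathbf a^i\|_p=1$ for all $i$ and (2) is feasible, then some $\mathbf a^i$ is inverse-feasible.*

*(iii) Let $\mathbf D\in\{0,1\}^{K\times m}$ have row supports $J_1,\dots,J_K$, with each $\hat{\mathbf x}^k$ close to $\mathcal X_{J_k}$. If $\mathbf D$ has an all-one submatrix with column set $J$ and at least $\theta K$ rows, then every $\mathbf c\in\mathcal C_J$ with $\|\mathbf c\|_p=1$ is inverse-feasible.*

### 3.3. Comparison with the Previous Proof

The previous proof works with complete solutions. In one direction, it constructs $\mathbf v$, $\mathbf u$, and new perturbations, derives complementary slackness, and checks (3a) separately for indices inside and outside the support and for retained and discarded observations. In the other, it constructs $\mathbf y$ and $\mathcal S$, multiplies and sums the binding equations to recover a zero duality gap, and checks each constraint of (2).

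The proof above eliminates $\mathcal S$, $\mathbf u$, and the points $\mathbf x^k$ before comparing the models. Identity (5) is used once, and the remaining comparison concerns only subsets of $\mathcal I$. For $\theta>0$, no auxiliary result is used.

Lemma 1 serves only a case that the previous construction does not cover. That construction picks a point of $\mathcal X_{\operatorname{supp}(\mathbf y)}$, and when $\theta=0$ there may be none.

**Example 2.** Take the square of Example 1 with $\theta=0$. The choices $\mathbf c=\mathbf a^1$, $\mathbf y=(2,0,1,0)'$, and $\mathcal S=\emptyset$ satisfy (2). The face $\mathcal X_{\operatorname{supp}(\mathbf y)}$ is the intersection of the top and bottom edges, which is empty.

No proof can avoid duality at this endpoint. When $\theta=0$, every normalized $\mathbf c$ for which the dual of (1) is feasible satisfies (2) with $\mathcal S=\emptyset$. Theorem 1 then supplies a set $J$, a point $\mathbf x\in\mathcal X_J$, and a dual feasible $\mathbf y$ supported in $J$. By (5), $\mathbf c'\mathbf x=\mathbf b'\mathbf y$, which is strong duality for (1).

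## 4. Conclusion

The QIO model and its MIP reformulation test the same property of a set of constraints: whether its face is close to enough observations. Because this property passes to subsets, requiring the dual support to be admissible is the same as requiring it to lie in an admissible set. This proves the reformulation theorem for every positive quantile level, and the classical optimality condition for linear programs extends it to level zero.

## Appendix A. Supplemental Materials for the Big $M$ Parameters

Condition (4) holds with

$$
M_1=\max_{i\in\mathcal I}\max_{\mathbf x\in\mathcal X}({\mathbf a^i}'\mathbf x-b_i),\qquad M_2=n^{1/\ell}d,\qquad\text{where } d=\max_{k\in\mathcal K}\max_{\mathbf x\in\mathcal X}\|\hat{\mathbf x}^k-\mathbf x\|_\infty,
$$

because $\|\mathbf z\|_\ell\le n^{1/\ell}\|\mathbf z\|_\infty$, with $n^{1/\infty}=1$. Shahmoradi and Lee (2022, Appendix A.2) propose an upper bound on this $M_1$ together with $M_2=d$. Their values therefore satisfy (4) when $\ell=\infty$. For finite $\ell$, the value $M_2=d$ can be too small.

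**Example 3.** Take the square of Example 1 with two observations, $\hat{\mathbf x}^1=(2.5,2.5)'$ and $\hat{\mathbf x}^2=(0,0)'$. Let $\ell=1$, $p=\infty$, $\tau=0$, and $\theta=1/2$, so that $d=2.5$. The vector $\mathbf c=(-1,-1)'$ is inverse-feasible because $\{1,2\}$ is admissible. Any $\mathbf v$ with $\mathbf c\in\mathcal C_{\operatorname{supp}(\mathbf v)}$ has $v_1=v_2=1$. Constraint (3a) then forces $\mathbf x^2=(2.5,2.5)'$, and (3b) requires $M_2\ge5$.

## Appendix B. Proofs

*Proof of Lemma 1.* We use the classical penalty argument for multiplier rules (Beltrami 1969, McShane 1973). For $t=1,2,\dots$, define the continuously differentiable functions

$$
g(\mathbf x)=\sum_{i\in\mathcal I}\max\{0,\,b_i-{\mathbf a^i}'\mathbf x\}^2,\qquad f_t(\mathbf x)=\mathbf c'\mathbf x+t\,g(\mathbf x).
$$

Since $\mathcal X$ is nonempty and bounded, no nonzero $\mathbf z$ satisfies $\mathbf A\mathbf z\ge\mathbf 0$. Compactness of the unit sphere then gives $\delta>0$ with $\max_i(-{\mathbf a^i}'\mathbf x)\ge\delta\|\mathbf x\|_2$ for all $\mathbf x$. Hence $g(\mathbf x)\ge\max\{0,\,\delta\|\mathbf x\|_2-\|\mathbf b\|_\infty\}^2$, and $f_1$ has compact sublevel sets.

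Fix $\mathbf x^0\in\mathcal X$. As $f_t\ge f_1$ and $f_t(\mathbf x^0)=\mathbf c'\mathbf x^0$, each $f_t$ has a global minimizer $\mathbf z^t$ in the compact set $\{\mathbf x\mid f_1(\mathbf x)\le\mathbf c'\mathbf x^0\}$. The gradient vanishes there, so

$$
\mathbf c=\sum_{i\in J_t}2t\,(b_i-{\mathbf a^i}'\mathbf z^t)\,\mathbf a^i\in\mathcal C_{J_t},\qquad\text{where }J_t=\{i\mid{\mathbf a^i}'\mathbf z^t<b_i\}.
$$

Pass to a subsequence on which $J_t$ equals a fixed set $J$ and $\mathbf z^t$ converges to a point $\mathbf z$. From $0\le g(\mathbf z^t)\le\mathbf c'(\mathbf x^0-\mathbf z^t)/t$ we get $g(\mathbf z)=0$, so $\mathbf z\in\mathcal X$. Taking limits also gives ${\mathbf a^i}'\mathbf z\le b_i$ for $i\in J$. Thus $\mathbf z\in\mathcal X_J$ and $\mathbf c\in\mathcal C_J$. ∎

*Proof of Corollary 1.* Part (i) is contained in (6). For (ii), the chain (6) provides an admissible set $J$, which is nonempty because $\mathbf c\neq\mathbf 0$. For any $i\in J$, the set $\{i\}$ is admissible, and (i) applies to $\mathbf a^i$. For (iii), each row $k$ of the submatrix has $J\subseteq J_k$ and hence $\mathcal X_{J_k}\subseteq\mathcal X_J$. So $J$ is admissible, and (i) applies. ∎

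## References

Ahmadi F, Ganjkhanloo F, Ghobadi K (2026) Pooled inverse optimization: Learning the unique optimal decision from repeated observations. arXiv:2603.17033.

Ahuja RK, Orlin JB (2001) Inverse optimization. *Operations Research* 49(5):771–783.

Babier A, Chan TCY, Lee T, Mahmood R, Terekhov D (2021) An ensemble learning framework for model fitting and evaluation in inverse linear optimization. *INFORMS Journal on Optimization* 3(2):119–138.

Beltrami EJ (1969) A constructive proof of the Kuhn–Tucker multiplier rule. *Journal of Mathematical Analysis and Applications* 26:297–306.

Chan TCY, Lee T, Terekhov D (2019) Inverse optimization: Closed-form solutions, geometry, and goodness of fit. *Management Science* 65(3):1115–1135.

Chan TCY, Mahmood R, Zhu IY (2025) Inverse optimization: Theory and applications. *Operations Research* 73(2). arXiv:2109.03920.

Fortuny-Amat J, McCarl B (1981) A representation and economic interpretation of a two-level programming problem. *Journal of the Operational Research Society* 32(9):783–792.

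Gupta R, Zhang Q (2022) Decomposition and adaptive sampling for data-driven inverse linear optimization. *INFORMS Journal on Computing* 34(5). arXiv:2009.07961.

McShane EJ (1973) The Lagrange multiplier rule. *American Mathematical Monthly* 80(8):922–925.

Shahmoradi Z, Lee T (2022) Quantile inverse optimization: Improving stability in inverse linear programming. *Operations Research* 70(4). doi:10.1287/opre.2021.2143. arXiv:1908.02376.

Tavaslıoğlu O, Lee T, Valeva S, Schaefer AJ (2018) On the structure of the inverse-feasible region of a linear program. *Operations Research Letters* 46(1):147–152.
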